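# Efficiently Recognizing Normal Plus Low-Rank Matrices, up to a Polynomial in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The S4 algorithm computes a state space model in near-linear time once its state matrix is written as a normal matrix plus a low-rank correction (NPLR). Such decompositions were found by inspection, and the known criteria require the normal part to be Hermitian or unitary. We characterize the least correction rank $\rho(A)$ of an arbitrary complex $N\times N$ matrix up to a fixed polynomial, with no dependence on $N$. The characterization is an integer $\tau(A)$ that measures the consistency of a two-dimensional linear recurrence. It is computable in polynomial time for Gaussian rational entries, and it satisfies $\tau\le 10\rho^3$ and $\rho\le C\tau^C$ for an absolute constant $C$. We also show that $\rho(A)\le Ck^C$ whenever (i) $A$ and $A^*$ are within rank $k$ of any two commuting matrices, or (ii) $A$ and $A^*$ commute up to rank $k$ and satisfy a nonzero polynomial equation of degree at most $k$ up to rank $k$. All statements concern exact rank.

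## 1 Introduction

Structured state space models are fast because their state matrices are nearly normal. Gu, Goel and Ré [1] showed that the HiPPO matrix cannot be diagonalized stably, but becomes normal after a rank-one correction. Their S4 algorithm diagonalizes the normal part unitarily and handles the correction with the Woodbury identity. The method therefore covers every **normal plus low-rank (NPLR)** matrix.

This leaves open which matrices those are. For HiPPO, the correction can be read off from the Hermitian part. More generally, Del Corso et al. [2] recognize Hermitian or unitary plus low-rank matrices by counting eigenvalues or singular values. In these cases the spectrum of the normal part lies on a known line or circle. A general normal part has $N$ unknown eigenvalues anywhere in the plane.

The obvious test is the rank of $AA^*-A^*A$, but it is only a necessary condition. Elek and Grabowski [3] showed that if this rank is $o(N)$, then $A$ and $A^*$ are within rank $o(N)$ of two commuting matrices. Those matrices need not be normal. Moreover, S4 needs a correction of constant or polylogarithmic rank, about which an $o(N)$ bound says nothing.

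In this work we introduce the **consistency index** $\tau(A)$ and prove that it determines the NPLR rank up to a polynomial, independently of $N$. The proof has two main parts. An elimination argument shows that a commuting correction is essentially unique away from one algebraic curve of low degree, and there it can be symmetrized. On the curve uniqueness fails. We instead embed the matrix in an indefinite normal model of twice the size, and shrink that model by quadrature until only a few extra states remain.

**Towards a general theory of NPLR matrices.** This gives three results, none of whose rank bounds involve $N$.

- *Recognition.* A polynomial-time algorithm estimates the NPLR rank up to a fixed polynomial.
- *Hermitian corrections.* Two Hermitian matrices within rank $k$ of a commuting pair are within rank $\mathrm{poly}(k)$ of a commuting Hermitian pair.
- *Arbitrary curves.* When the self-commutator has low rank, the line that makes HiPPO an NPLR matrix can be replaced by any algebraic curve of low degree, including singular and reducible ones.

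## 2 Background: NPLR State Spaces

### 2.1 The NPLR Rank

For $A\in\mathbb C^{N\times N}$, define the **NPLR rank** and the **commuting distance** by
$$\rho(A)=\min_{M\text{ normal}}\operatorname{rank}(A-M),\qquad c(A)=\min_{MM'=M'M}\max\{\operatorname{rank}(A-M),\operatorname{rank}(A^*-M')\}.$$
Taking $M'=M^*$ shows that $c(A)\le\rho(A)$.

Given a decomposition of rank $\rho$ in diagonalized form and the truncated output vector of [1], S4 computes a kernel of length $L$ from $(\rho+1)^2$ Cauchy products and $L$ linear systems of size $\rho$. A polynomial loss in a polylogarithmic $\rho$ thus preserves the cost $\tilde O(N+L)$.

### 2.2 Krylov Spaces of the Commutator

Write $A=X+iY$ with $X,Y$ Hermitian on $\mathcal H=\mathbb C^N$. Then $A$ is normal exactly when $[X,Y]=0$. Inner products and forms are linear in the first argument. For $h\in\mathbb C[x,y]$, put $h(X,Y)=\sum h_{ab}X^aY^b$.

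Let $R$ be the range of $[X,Y]$. Let $V_j$ be the span of all words of length at most $j$ in $X,Y$ applied to $R$.

**Lemma 2.1 (Reordering).** *Suppose two noncommutative polynomials of degree at most $j+2$ agree when the variables commute. Then their values at $(X,Y)$ differ by a matrix with range in $V_j$, and they agree on $V_j^\perp$. Moreover, $\dim V_j\le(j+1)^2\dim R$.*

*Proof.* Swapping adjacent letters changes a word by $\pm w[X,Y]w'$, where $w$ has length at most $j$. This proves the first claim, and taking adjoints gives the second. By induction, $V_j$ is spanned by the spaces $X^aY^bR$ with $a+b\le j$. ∎

The lemma remains true if $R$ is enlarged. Its first claim holds for arbitrary operators on any vector space.

## 3 Method: The Consistency Index

Section 3.1 explains why the commutator alone is not enough. Section 3.2 defines the index and states the main theorems, and Section 3.3 computes it. The proofs of Theorems 1 and 2 are in Appendices B to D.

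### 3.1 Motivation: The Self-Commutator

Expanding $[A,A^*]=[A-M,A^*]+[M,A^*-M']$ gives $\operatorname{rank}[X,Y]\le4c(A)$. The next example shows that there is no converse. It is not used in the proofs of the theorems.

**Lemma 3.1.** *Let $X=-\operatorname{diag}(j^2)$ and $Y_{jl}=-1/(j+l)$ for $1\le j,l\le N$. Then $\operatorname{rank}[X,Y]\le2$ and $\rho(A)\ge(N-1)/4$.*

*Proof.* The commutator has entries $j-l$. Both $X$ and $Y$ are negative definite. The matrix $\operatorname{Im}A^2=XY+YX$ has entries $j+l-2jl/(j+l)$, so it is negative definite on vectors whose entries sum to zero.

Hence $\operatorname{Re}A$, $\operatorname{Im}A$ and $\operatorname{Im}A^2$ have at least $3N-1$ negative eigenvalues in total. For a normal matrix the total is at most $2N$, since $x$, $y$ and $xy$ cannot all be negative. A perturbation of rank $\rho$ changes the three counts by at most $\rho$, $\rho$ and $2\rho$. ∎

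### 3.2 Recurrences on a Grid

If $X$ and $Y$ commute, any state $a$ can be propagated over a grid by $a_{m,n}=X^mY^na$. Otherwise, different paths through the grid disagree. We ask whether inputs from $V_j$ can repair the disagreement.

**Definition 1.** A *$j$-trajectory* is an array $(a_{m,n})_{m,n\ge0}$ in $\mathcal H$ such that
$$a_{m+1,n}-Xa_{m,n}\in V_j,\qquad a_{m,n+1}-Ya_{m,n}\in V_j.\tag{1}$$
Let $\mathcal E_j$ be the space of initial states $a_{0,0}$ of $j$-trajectories. The **consistency index** $\tau(A)$ is the least $j\ge0$ such that $\operatorname{rank}[X,Y]\le j$ and
$$\operatorname{range}h(X,Y)\subseteq\mathcal E_j\quad\text{for some nonzero }h\in\mathbb C[x,y]\text{ of degree at most }j.\tag{2}$$

Both conditions are preserved when $j$ increases.

**Theorem 1 (Characterization).** *There is an absolute constant $C$ such that every complex square matrix satisfies*
$$c(A)\le\rho(A),\qquad\tau(A)\le10\,c(A)^3,\qquad\rho(A)\le C\,\tau(A)^C.$$

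The polynomial $h$ in (2) accounts for the part of $A$ that lives on a curve. The next theorem handles that part, and is the core technical result.

**Theorem 2 (Curves).** *There is an absolute constant $C$ with the following property. If $h\ne0$ has degree at most $k$, and both $[X,Y]$ and $h(X,Y)$ have rank at most $k$, then $\rho(A)\le Ck^C$.*

### 3.3 Algorithm and Computational Complexity

The definition of $\rho$ involves quadratic equations in an unknown matrix. By contrast, (1) is linear in the array and (2) is linear in $h$.

> **Algorithm 1: Consistency Index**
>
> **Input:** $A=X+iY$. **Output:** $\tau(A)$.
>
> For $j=\operatorname{rank}[X,Y],\ \operatorname{rank}[X,Y]+1,\ \dots$:
> 1. Compute $V_j$.
> 2. Compute the row vectors $\lambda$ that vanish on $\mathcal E_j$, using (3) below.
> 3. Solve the equations $\lambda\,h(X,Y)=0$ for $h$ of degree at most $j$. If there is a nonzero solution, return $j$.

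**Theorem 3 (Recognition).** *For matrices with entries in $\mathbb Q(i)$, Algorithm 1 computes $\tau(A)$ in time polynomial in the input length.*

*Proof.* An array defines a linear functional on polynomial row vectors by $x^my^n\lambda\mapsto\lambda a_{m,n}$, and every functional arises in this way. Condition (1) says that the functional kills all vectors
$$p(x,y)(xI-X)+q(x,y)(yI-Y),\tag{3}$$
where $p,q$ are polynomial row vectors whose coefficients vanish on $V_j$. So a constant row vector vanishes on $\mathcal E_j$ exactly when it has the form (3).

We use Hermann's degree bound in two variables [4]. It says that a solvable linear system over $\mathbb C[x,y]$, with at most $n$ equations and unknowns and all data of degree at most one, has a solution of degree $n^{O(1)}$. Hence $p,q$ may be restricted to degree $N^{O(1)}$.

Each step is now Gaussian elimination on a matrix of polynomial size and bit length. By Theorem 1, there are at most $10N^3+1$ iterations. ∎

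## 4 Consequences

**The scope of S4.** A family of state matrices has bounded NPLR rank if and only if its consistency index is bounded. The same holds with "polylogarithmic" or "$N^{o(1)}$" in place of "bounded". For the HiPPO matrix of [1], $X+\frac12I$ has rank one, which is the case $h=x+\frac12$ of Theorem 2.

**Hermitian corrections.** Elek and Grabowski [3, Remark 2] asked whether commuting approximants to Hermitian matrices can be taken Hermitian; see also [5]. Their question concerns rank divided by $N$. For absolute rank, Theorem 1 gives a positive answer at polynomial cost.

**Corollary 4.1.** *If Hermitian $X,Y$ are within rank $k$ of commuting matrices $X',Y'$, then they are within rank $\mathrm{poly}(k)$ of commuting Hermitian matrices.*

*Proof.* The pair $X'\pm iY'$ shows that $c(A)\le2k$. Take the Hermitian and skew-Hermitian parts of the normal matrix given by Theorem 1. ∎

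The cost cannot be linear. In Lemma 3.1 we have $\rho(A)\ge(N-1)/4$, while $c(A)=o(N)$ by [3, Theorem 1].

**Short recurrences.** Matrices whose adjoint is a rational function of the matrix plus a low-rank term arise in Krylov methods with short recurrences [6]. All of them are NPLR.

**Corollary 4.2.** *If $A^*-q(A)^{-1}p(A)$ has rank at most $k$, where $p,q$ have degree at most $k$, then $\rho(A)\le\mathrm{poly}(k)$.*

*Proof.* The commutator has rank at most $2k$. Apply Lemma 2.1 and Theorem 2 with $h=q(x+iy)(x-iy)-p(x+iy)$. ∎

## 5 Conclusion

Up to a polynomial in the rank, the matrices covered by the S4 parameterization are described by a linear consistency condition that can be checked in polynomial time. At this level of precision, every commuting correction can be replaced by a normal one.

## A Discussion

**Related Work.** The closest work is [2], which gives exact formulas when the normal part is Hermitian or unitary. Our bounds lose a polynomial but allow any normal part. Matrices that become normal after adding one row and column are characterized in [7]. Krylov spaces started from the commutator appear in the block tridiagonal reductions of [8]. Within sequence modeling, [9, 10] avoid the low-rank term by changing the state matrix, whereas we keep the matrix fixed.

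Several ideas in the proofs have classical sources.

- Lemma B.1 is modeled on Livšic's generalized Cayley–Hamilton theorem, which attaches a curve to commuting operators with finite-rank imaginary parts [11].
- Lemma C.2 is a finite-dimensional form of the Pontryagin–Naimark invariant subspace theorem [12].
- The descent in Appendix D follows the strategy used for small zeros of quadratic forms [13, 14], with Padé approximation as the reduction step.
- The inertia count in Lemma 3.1 is a known property of Loewner matrices [15].

**Limitations and Future Directions.** We do not optimize the exponent $C$. Algorithm 1 estimates the rank but does not output a decomposition, and we claim no running time for the construction in Appendices C and D. The results concern exact rank and unitary changes of basis. They do not bound the norm of the correction or guarantee a stable normal part. A version that tolerates rounding errors would be needed for numerical use.

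## B Elimination and the Upper Bound on the Index

### B.1 The Elimination Lemma

The following lemma trades an unknown error space $S$ for the known space $V_s$, at the price of a polynomial factor. The vector spaces may be infinite-dimensional.

**Lemma B.1.** *Let $X,Y$ be any operators on a vector space $\mathcal H$, with $R$ and $V_j$ as in Section 2.2. Let $X_F,Y_F$ be commuting operators on a space $F$. Suppose $T:F\to\mathcal H$ is linear and*
$$D_1=XT-TX_F,\qquad D_2=YT-TY_F$$
*have ranges in a subspace $S$ of dimension at most $s$. Then there are a polynomial $h\neq0$ of degree at most $s$ and a map $E$ of rank at most $s^3$ with the following property. For $\hat T=h(X,Y)T-E$, both $X\hat T-\hat TX_F$ and $Y\hat T-\hat TY_F$ have range in $V_s$.*

*Proof.* Consider the space of relations
$$\mathcal R=\{(s_0,s_1,s_2)\in S^3:s_0+Xs_1+Ys_2\in R\},$$
and the pencil $\Phi(x,y):\mathcal R\to S$ sending a triple to $s_0+xs_1+ys_2$.

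Let $h$ be a nonzero minor of $\Phi$ of maximal size, and let $G$ be the adjugate of the corresponding submatrix, padded with zeros. If $\Phi=0$, take $h=1$ and $G=0$. Then $\Phi G\Phi=h\Phi$, $\deg h\le s$ and $\deg G<s$. The matrix $\Pi=hI-\Phi G$ has degree at most $s$ and satisfies $\Pi\Phi=0$.

Since $X_F$ and $Y_F$ commute,
$$(D_2X_F-D_1Y_F)-XD_2+YD_1=-[X,Y]T.$$
So $(D_2X_F-D_1Y_F,\,-D_2,\,D_1)$ maps $F$ into $\mathcal R$. Applying $\Pi\Phi=0$ gives
$$\Pi D_1(y-Y_F)=\Pi D_2(x-X_F),$$
an identity of polynomials with coefficients in $\operatorname{Hom}(F,S)$.

Divide on the right to write $\Pi D_1=q\,(x-X_F)+q_0(y)$, where $q$ has total degree less than $s$. Then
$$q_0(y)(y-Y_F)=\big(\Pi D_2-q\,(y-Y_F)\big)(x-X_F).$$
Comparing degrees in $x$ shows that the large bracket vanishes. Comparing degrees in $y$ then gives $q_0=0$. Therefore
$$\Pi D_1=q\,(x-X_F),\qquad\Pi D_2=q\,(y-Y_F).\tag{4}$$

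Evaluate such polynomials by $\sum x^ay^bc_{ab}\mapsto\sum X^aY^bc_{ab}$, and let $E$ be the value of $q$. Its range lies in $\sum_{a+b<s}X^aY^bS$, so its rank is at most $s^3$.

Now work modulo maps with range in $V_s$, where Lemma 2.1 permits reordering. By the definition of $\mathcal R$, the value of $\Phi GD_i$ is zero. Hence (4) gives
$$h(X,Y)D_1\equiv XE-EX_F,\qquad h(X,Y)D_2\equiv YE-EY_F.$$
Finally, $Xh(X,Y)T-h(X,Y)TX_F\equiv h(X,Y)D_1$, and likewise for $Y$. Subtracting proves the claim. ∎

### B.2 Proof that $\tau(A)\le10\,c(A)^3$

Let $M,M'$ attain $k=c(A)$, and put $s=2k$. Apply Lemma B.1 with
$$F=\mathcal H,\qquad T=I,\qquad X_F=\tfrac12(M+M'),\qquad Y_F=\tfrac1{2i}(M-M'),$$
and with $S$ the sum of the ranges of $A-M$ and $A^*-M'$. Each array $\hat TX_F^mY_F^na$ is an $s$-trajectory. So the range of $h(X,Y)-E$ lies in $\mathcal E_s$.

It remains to remove $E$. Arrays supported at $(0,0)$ show that $V_j\subseteq\mathcal E_{j+1}$. Shifting a trajectory shows that
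$$X\mathcal E_j+Y\mathcal E_j\subseteq\mathcal E_j+V_j\subseteq\mathcal E_{j+1}.$$
The spaces $Z_j=h(X,Y)^*\mathcal E_j^\perp$ decrease with $j$, and $Z_s\subseteq\operatorname{range}E^*$. Hence $Z_j=Z_{j+1}=:Z$ for some $j$ with $s\le j\le s+s^3$.

Let $w\perp\mathcal E_{j+1}$. Then $Xw,Yw\perp\mathcal E_j$ and $w\perp V_s$. By Lemma 2.1,
$$Xh(X,Y)^*w=h(X,Y)^*Xw,\qquad Yh(X,Y)^*w=h(X,Y)^*Yw,\qquad[X,Y]h(X,Y)^*w=0.$$
So $Z$ is invariant under $X$ and $Y$, and they commute on it. This gives $Z\subseteq\mathcal E_j$.

The space $Z^\perp$ is also invariant, and it contains $\mathcal E_j^\perp$. Thus $Z=h(X,Y)^*\mathcal E_j^\perp\subseteq Z^\perp$, so $Z=0$. This is (2). Both $j\le2k+8k^3$ and $\operatorname{rank}[X,Y]\le4k$ are at most $10k^3$. ∎

## C From the Index to a Normal Matrix

This section proves the last inequality of Theorem 1, assuming Theorem 2. Both statements are trivial when their parameter is zero.

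From here on, a quantity is **small** if it is at most $Ck^C$, where $k\ge1$ is the parameter in the hypothesis and $C$ is absolute. We write $T\approx T'$ if $T-T'$ has small rank. By telescoping, replacing $X,Y$ by $X'\approx X$ and $Y'\approx Y$ changes their commutator, and each $h(X,Y)$ of small degree, by small rank.

A subspace with orthogonal projection $P$ is **almost invariant** if $(I-P)XP\approx0$ and $(I-P)YP\approx0$. Since $X,Y$ are Hermitian, $A$ is then within small rank of the direct sum of its compressions to the subspace and its complement.

### C.1 Two Tools

**Lemma C.1.** *Suppose $A$ and a normal $N'\times N'$ matrix have unitarily equivalent compressions of dimension $n$. Then $\rho(A)\le2(\max(N,N')-n)$.*

*Proof.* If $N'<N$, pad the normal matrix with zeros. If $N'>N$, delete $N'-N$ vectors of an orthonormal eigenbasis, which shrinks the common compression by at most $N'-N$ dimensions. Extend the identification to a unitary. The difference of the two matrices has a zero principal block of codimension at most $\max(N,N')-n$. ∎

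Let $\mathcal O$ be a commutative complex algebra with a conjugation $f\mapsto\bar f$. A form $\beta$ on an $\mathcal O$-module is **invariant** if $\beta(fa,b)=\beta(a,\bar fb)$.

**Lemma C.2.** *Let $\mathcal M$ be a finite-dimensional module with a nondegenerate invariant Hermitian form $\beta$ having $\nu$ negative squares. Then there are a submodule $\mathcal M'$ of codimension $\nu$ and a module map $\kappa:\mathcal M'\to\mathbb C^n$ such that $\beta(a,b)=\langle\kappa a,\kappa b\rangle$. Here $n\le\dim\mathcal M$, and $\mathcal O$ acts diagonally on $\mathbb C^n$.*

*Proof.* Let $I$ be a maximal submodule on which $\beta$ vanishes. In $I^\perp/I$, every common eigenvector $e$ has $\beta(e,e)\ne0$, and its orthogonal complement is a submodule. By induction, $I^\perp/I$ has an orthogonal basis of common eigenvectors, of which $\nu-\dim I$ are negative. Let $\mathcal M'$ be the preimage of the span of the positive ones, and let $\kappa$ be the quotient map in normalized coordinates. ∎

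### C.2 Proof that $\rho(A)\le C\tau(A)^C$

Let $k=\tau(A)$, and let $h$ satisfy (2). Let $F$ be the space of $k$-trajectories, with commuting shifts $X_F,Y_F$, and let $T$ return the initial state. The errors $D_1,D_2$ of Lemma B.1 have range in $V_k$.

**An invariant form.** Let $F^\dagger$ be the space of antilinear functionals on $F$. Precomposition with $X_F$ and $Y_F$ gives two commuting operators on it. Map $F$ to $F^\dagger$ by $a\mapsto\langle Ta,T\,\cdot\,\rangle$. The intertwining errors of this map are
$$a\mapsto\langle D_ia,T\,\cdot\,\rangle-\langle Ta,D_i\,\cdot\,\rangle,\qquad i=1,2,$$
and they have small rank.

Apply Lemma B.1 with target $F^\dagger$. There $R=0$, so the conclusion is exact. Write the resulting polynomial as $\bar u$, and put $T_1=Tu(X_F,Y_F)$. The lemma says that $\langle Ta,T_1b\rangle$ is within small rank of an invariant sesquilinear form. Substitute $u(X_F,Y_F)a$ for $a$ and take the Hermitian part. This gives an invariant Hermitian form $\beta$ on $F$ with
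$$\beta(a,b)\approx\langle T_1a,T_1b\rangle.\tag{5}$$

The errors $XT_1-T_1X_F$ and $YT_1-T_1Y_F$ still have range in $V_k$. So $\mathcal H_1=T_1F$ is almost invariant, and $A\approx A_1\oplus A_2$ on $\mathcal H_1\oplus\mathcal H_1^\perp$.

**The first block.** Let $\mathcal M$ be the quotient of $F$ by the null space of $\beta$. By (5), $\dim\mathcal M$ exceeds $\dim\mathcal H_1$ by at most a small amount, and $\beta$ has a small number of negative squares. Apply Lemma C.2.

Let $F'$ consist of the $a\in F$ that satisfy three conditions:

- the class $[a]$ lies in $\mathcal M'$;
- both intertwining errors of $T_1$ vanish at $a$;
- $a$ lies in the null space of the difference of the forms in (5).

This subspace has small codimension. For $a,b\in F'$,
$$\langle T_1a,T_1b\rangle=\beta(a,b),\qquad\langle AT_1a,T_1b\rangle=\beta\big((X_F+iY_F)a,b\big).$$
Thus $T_1a\mapsto\kappa[a]$ is a well-defined isometry on $T_1F'$. It identifies a compression of $A_1$ with a compression of a diagonal matrix. By Lemma C.1, $\rho(A_1)$ is small.

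**The second block.** Telescoping gives $u(X,Y)T\approx T_1$, and (2) says that the range of $h(X,Y)$ lies in $TF$. So the projection of $(uh)(X,Y)$ onto $\mathcal H_1^\perp$ has small rank. Hence $A_2$ satisfies the hypotheses of Theorem 2 with the polynomial $uh$ and a small parameter. Therefore $\rho(A_2)$ is small, and so is $\rho(A)$. ∎

## D Matrices on a Curve

This section proves Theorem 2 by a sequence of reductions. If $h$ is constant then $N\le k$, so assume it is not.

### Reduction 0: One Irreducible Real Curve

Factor $h=h_1\cdots h_n$ into irreducibles over $\mathbb C$, and set
$$\mathcal H_i=\{w\perp V_k:(h_1\cdots h_i)(X,Y)w=0\},\qquad\mathcal H_0=0.$$
By Lemma 2.1 these spaces increase, and $\mathcal H_n$ has small codimension. If $w\in\mathcal H_i$ and $w\perp V_{2k}$, the same lemma gives $Xw,Yw\in\mathcal H_i$ and $h_i(X,Y)w\in\mathcal H_{i-1}$.

So every $\mathcal H_i$ is almost invariant. Since $n\le k$, $A$ is within small rank of the direct sum of its compressions to $\mathcal H_n^\perp$ and the spaces $\mathcal H_i\ominus\mathcal H_{i-1}$. On the $i$-th space, both the commutator and the value of $h_i$ have small rank. We may therefore assume that $h$ is irreducible.

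Suppose $h$ is not a multiple of a real polynomial. Then $h$ and $\bar h$ are coprime, so some nonzero $p(x)$ equals $u_1h+u_2\bar h$ with all degrees small. Take the resultant in $y$, or $h$ itself if it does not involve $y$. Since $\bar h(X,Y)\approx h(X,Y)^*$, we get $p(X)\approx0$. So $X$ has a small number of distinct eigenvalues $\xi$.

The spectral projections of $X$ satisfy $(X-\xi)YP_\xi=[X,Y]P_\xi$, which gives $(I-P_\xi)YP_\xi\approx0$. Thus $Y\approx\sum_\xi P_\xi YP_\xi$. The last matrix is Hermitian and commutes with $X$, which settles this case.

We may now assume that $h$ is real and irreducible, of degree $m$. After multiplying $A$ by a unimodular constant and rescaling $h$, the coefficient of $y^m$ is $1$. Finally, split off the span of the common eigenvectors of $X,Y$, on which $A$ is normal. **From now on, $X$ and $Y$ have no common eigenvector.**

### Reduction 1: A Commuting Model

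Enlarge $R$ by the range of $h(X,Y)$, and define $V_j$ using this $R$. The space $\bigcup_jV_j$ is invariant, and $X,Y$ commute on its orthogonal complement. That complement is therefore zero. Division by $h$, Lemma 2.1 and induction on $j$ give $V_j\subseteq\sum_aX^aV_{m-1}$.

Consequently, $\mathcal H$ is spanned by the vectors $a=(X-\xi)^{-1}v$ with $v\in V_{m-1}$, as $\xi$ ranges over any infinite set avoiding the spectrum of $X$. Choose this set so that each $h(\xi,\cdot)$ has $m$ distinct roots $\eta_1,\dots,\eta_m$. Let $L_1,\dots,L_m$ be the Lagrange polynomials for these roots.

Lemma 2.1 gives $(X-\xi)L_l(Y)a\in V_{2m}$. Since $x-\xi$ divides $h(x,y)-h(\xi,y)$, it also gives $h(\xi,Y)a\in V_{2m}$. Equivalently, $(Y-\eta_l)L_l(Y)a\in V_{2m}$.

Since $a=\sum_lL_l(Y)a$, we can choose a basis $a_1,\dots,a_N$ of $\mathcal H$ and smooth points $z_i=(\xi_i,\eta_i)$ of the complex curve $h=0$ such that
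$$(X-\xi_i)a_i\in V_{2m},\qquad(Y-\eta_i)a_i\in V_{2m}.$$
For a function $f$ defined at these points, let $f_F$ be the operator $a_i\mapsto f(z_i)a_i$. Then $x_F\approx X$ and $y_F\approx Y$.

Let $W$ be the common kernel of $X-x_F$, $Y-y_F$ and their adjoints. Its codimension $s$ is small. This space stays fixed for the rest of the proof.

### Reduction 2: Indefinite Completions

Let $\Gamma$ be the compact Riemann surface of $h$, of genus $g\le m^2$. Complex conjugation acts on its points, functions, differentials and vector fields, with $\bar f(p)=\overline{f(\bar p)}$. Objects fixed by it, such as $x$ and $y$, are called *real*. The pole divisor $\mathsf D$ of $x$ has degree $m$, and the poles of $y$ are bounded by $\mathsf D$.

For a finite real set $\Sigma\subset\Gamma$, let $\mathcal O_\Sigma$ be the ring of meromorphic functions with no poles on $\Sigma$. Write $\operatorname{Res}_\Sigma$ for the sum of the residues on $\Sigma$, and put $\mathcal L(\mathsf B)=\{f:\operatorname{div}f\ge-\mathsf B\}$. We use the residue theorem and three standard facts [16].

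- **Approximation.** Laurent expansions can be prescribed to any finite order at finitely many points. In particular, $\mathcal O_\Sigma$ is a principal ideal domain whose maximal ideals $\mathfrak m_p$ correspond to the points of $\Sigma$. A functional on it that kills a nonzero ideal has the form $f\mapsto\operatorname{Res}_\Sigma(f\omega)$, where the principal parts of the differential $\omega$ on $\Sigma$ are unique.
- **Riemann–Roch.** The space of sections of a line bundle of degree $n$ has dimension between $n+1-g$ and $\max(0,n+1)$.
- **Serre duality.** Let $\sigma_p$ be germs of meromorphic differentials, almost all zero, and let $\Delta$ be a divisor. There is a meromorphic differential $\sigma$ with $\operatorname{ord}_p(\sigma-\sigma_p)\ge\Delta(p)$ for all $p$ if and only if $\sum_p\operatorname{Res}_p(\sigma_p\theta)=0$ for all functions $\theta$ with $\operatorname{div}\theta\ge-\Delta$. The same holds for vector fields, with $\theta$ a quadratic differential.

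**Definition 2.** A *completion* consists of a finite real set $\Sigma$, a finite-dimensional $\mathcal O_\Sigma$-module $\mathcal M$ with a nondegenerate invariant Hermitian form $\beta$, and a linear map $\iota:\mathcal H\to\mathcal M$. We require $\beta(\iota a,\iota b)=\langle a,b\rangle$ and
$$f\,\iota(Xw)=(fx)\,\iota w,\qquad f\,\iota(Yw)=(fy)\,\iota w\tag{6}$$
whenever $w\in W$ and $f,fx\in\mathcal O_\Sigma$.

The factor $f$ allows $\Sigma$ to contain points at infinity. The admissible $f$ are the multiples of a function $e$ with $\operatorname{ord}_pe=\mathsf D(p)$ for all $p\in\Sigma$.

A completion of dimension $2N$ exists. Take $\Sigma=\{z_i,\bar z_i\}$ and $\mathcal M=\mathcal H\oplus\mathcal H$, with $f$ acting as $f_F\oplus(\bar f_F)^*$. Put
$$\iota a=(a,a),\qquad\beta\big((a,a'),(b,b')\big)=\tfrac12\big(\langle a,b'\rangle+\langle a',b\rangle\big).$$
Condition (6) holds by the definition of $W$.

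**Fix a completion of least dimension.** Then $\iota\mathcal H$ generates $\mathcal M$. Otherwise the submodule it generates, modulo its null space, would be a smaller completion.

**Lemma D.1.** *The kernel of a nonzero $f\in\mathcal O_\Sigma$ on $\mathcal M$ has dimension at most $2s\sum_{p\in\Sigma}\operatorname{ord}_pf$.*

*Proof.* By the structure of modules over a principal ideal domain, it suffices to show $\dim\mathcal M/\mathfrak m_p\mathcal M\le2s$ for each $p\in\Sigma$. The map from $\mathcal H$ to this quotient is onto. Apply (6) with the multiplier $e$.

If $p$ is a pole of $x$, the kernel of this map contains $W$. Otherwise it contains $(X-\xi)W+(Y-\eta)W$, where $(\xi,\eta)=(x(p),y(p))$. The orthogonal complement of this sum is sent into $W^\perp\oplus W^\perp$ by $a\mapsto((X-\bar\xi)a,(Y-\bar\eta)a)$. The last map is injective because there is no common eigenvector. ∎

Fix an effective real divisor $\mathsf B$, disjoint from $\Sigma$, with
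$$3g+m<\deg\mathsf B\le3g+m+2.$$
A multiple of $p+\bar p$ for some $p\notin\Sigma$ will do. Note that $1\in\mathcal L(\mathsf B)\subset\mathcal O_\Sigma$.

**Lemma D.2.** *The span $U$ of $\mathcal L(\mathsf B)\,\iota\mathcal H$ has dimension $N+d$ with $d$ small.*

*Proof.* Since $\dim\mathcal L(\mathsf B)$ is small, it suffices to treat one nonzero $f\in\mathcal L(\mathsf B)$. Put $t=m+\deg\mathsf B$. The polynomials of degree at most $t$ give a space $P_t$ of functions on $\Gamma$, of dimension $m(t+1)-\binom m2$. Both $P_t$ and $fP_t$ lie in $\mathcal L(t\mathsf D+\mathsf B)$, whose dimension is at most $tm+\deg\mathsf B+1$. So they intersect, and $f=u_1/u_2$ with $u_1,u_2\in P_t$.

Let $W_t$ be the space of $w$ with $X^aY^bw\in W$ whenever $a+b<t$. It has small codimension. Iterating (6) gives
$$(e^tu_i)\,\iota w=e^t\,\iota\big(u_i(X,Y)w\big)\qquad(w\in W_t).\tag{7}$$
The function $e^tu_2$ has at most $tm$ zeros on $\Sigma$, so its kernel $K$ on $\mathcal M$ has small dimension by Lemma D.1. By (7) and the injectivity of $\iota$, the kernel of $u_2(X,Y)$ on $W_t$ also has small dimension. Thus $u_2(X,Y)W_t$ has small codimension in $\mathcal H$.

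For $w$ in a subspace of $W_t$ of small codimension, we can therefore write $u_1(X,Y)w=u_2(X,Y)w'$ with $w'\in W_t$. Then (7) gives $f\iota w-\iota w'\in K$. ∎

### Reduction 3: Shrinking by Quadrature

**Proposition 4.** *A completion of least dimension has $\dim\mathcal M\le N+2d$.*

*Proof.* Suppose not. The form $\beta$ is nondegenerate on $(\iota\mathcal H)^\perp$, which has dimension greater than $2d$. So it cannot vanish on the subspace $U^\perp$, which has codimension $d$ there. Choose $v\in U^\perp$ with $\beta(v,v)\ne0$. We use $v$ to build a smaller completion.

*Step 1: States as differentials.* For $a\in\mathcal H$, the functional $f\mapsto\beta(f\iota a,v)$ on $\mathcal O_\Sigma$ kills the annihilator of $\mathcal M$. It also kills $\mathcal L(\mathsf B)$. By Serre duality there is a differential $\varphi(a)$ with
$$\operatorname{Res}_\Sigma\big(f\varphi(a)\big)=\beta(f\iota a,v)\quad(f\in\mathcal O_\Sigma),\qquad\operatorname{div}\varphi(a)\ge\mathsf B\ \text{ off }\Sigma.$$
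It is unique because $\deg\mathsf B>2g-2$, so $\varphi$ is linear.

Let $w\in W$. By (6), the differential $e\cdot(\varphi(Xw)-x\varphi(w))$ has no poles on $\Sigma$. Hence $\varphi(Xw)-x\varphi(w)$ has divisor at least $\mathsf B-\mathsf D$ everywhere. Since $\deg(\mathsf B-\mathsf D)>2g-2$, it vanishes. The same argument applies to $Y$, so
$$\varphi(Xw)=x\varphi(w),\qquad\varphi(Yw)=y\varphi(w).\tag{8}$$

*Step 2: A Padé approximant.* Write $\beta(fv,v)=\operatorname{Res}_\Sigma(f\mu)$. Since $\beta$ is Hermitian, we may average $\mu$ with $\bar\mu$ and take it real. Let $\mathsf Z$ be its pole divisor on $\Sigma$. The degree $z$ of $\mathsf Z$ is the rank of $\beta$ on $\mathcal O_\Sigma v$, so $z\ge1$. Define germs of vector fields by $\sigma_p=1/\mu$ on the support of $\mathsf Z$, and $\sigma_p=0$ elsewhere.

We claim that there are a real meromorphic vector field $\psi$ and an effective divisor $\mathsf Z'$ with
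$$\deg\mathsf Z'<z,\qquad\operatorname{ord}_p(\sigma_p-\psi)\ge(2\mathsf Z-2\mathsf B-\mathsf Z')(p)\quad\text{for all }p.\tag{9}$$

Put $\ell=2g-2+z-\deg\mathsf B$. If $\ell<0$, let $b=0$. Otherwise let $b$ be the even number in $\{\ell+g+1,\ell+g+2\}$. In both cases $b<z$. Choose an effective real divisor $\mathsf B_1$ of degree $b$. We look for $q\in\mathcal L(\mathsf B_1)$ and a vector field $\chi$ such that
$$\operatorname{ord}_p(q\sigma_p-\chi)\ge(2\mathsf Z-2\mathsf B-\mathsf B_1)(p)\quad\text{for all }p.$$

By Serre duality, the existence of $\chi$ is a set of linear conditions on $q$. They are indexed by the sections of a line bundle of degree
$$4g-4+2z-2\deg\mathsf B-b=2\ell-b.$$
If $\ell<0$, there are no conditions and $q=1$ works. Otherwise there are at most $\ell$ conditions, while $\dim\mathcal L(\mathsf B_1)\ge\ell+2$.

So there is a solution with $q\ne0$. The solution space is closed under conjugation, so we may take $(q,\chi)$ real. Then $\psi=\chi/q$ and $\mathsf Z'=\mathsf B_1+\operatorname{div}q$ satisfy (9).

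*Step 3: The new completion.* Let $\Sigma'$ be a finite real set containing $\Sigma$, the support of $\mathsf B$ and the poles of $\psi$. Let $\widetilde{\mathcal M}$ consist of the pairs $(a,\omega)$, with $a\in\mathcal M$ and $\omega$ a meromorphic differential, such that
$$\operatorname{Res}_\Sigma(f\omega)=\beta(fa,v)\quad(f\in\mathcal O_\Sigma),\qquad\operatorname{div}\omega\ge\mathsf B\ \text{ on }\Sigma'\setminus\Sigma.$$
This is an $\mathcal O_{\Sigma'}$-module, and by approximation it projects onto $\mathcal M$. So $\beta$, viewed as a form on $\widetilde{\mathcal M}$, has rank $\dim\mathcal M$. Define a second invariant Hermitian form of finite rank by
$$\beta'\big((a,\omega),(a',\omega')\big)=\beta(a,a')-\operatorname{Res}_{\Sigma'}\big(\psi\,\omega\,\overline{\omega'}\big).$$

Put $\iota'a=(\iota a,\varphi(a))$. All poles of $\psi\varphi(a)\overline{\varphi(a')}$ lie in $\Sigma'$, so the residue theorem gives $\beta'(\iota'a,\iota'a')=\langle a,a'\rangle$. By (8), $\iota'$ satisfies (6). Thus the quotient of $\widetilde{\mathcal M}$ by the null space of $\beta'$ is a completion, of dimension $\operatorname{rank}\beta'$.

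*Step 4: Counting dimensions.* A Hermitian form $\gamma$ of finite rank on $\widetilde{\mathcal M}$ and a subspace $J$ satisfy
$$\operatorname{rank}\gamma-\operatorname{rank}\gamma|_{J^\perp}=2\operatorname{rank}\gamma|_{J\times\widetilde{\mathcal M}}-\operatorname{rank}\gamma|_J.\tag{10}$$
To see this, pass to the quotient by the null space of $\gamma$. There $J$ and $J^\perp$ have complementary dimensions and the same null space $J\cap J^\perp$.

Take $J=\{(a,0):a\perp\mathcal O_\Sigma v\}$. The forms $\beta$ and $\beta'$ agree on $J\times\widetilde{\mathcal M}$. So they give the same right side in (10), and the same space $J^\perp$. That space consists of the elements $(fv,\omega)$ of $\widetilde{\mathcal M}$ with $f\in\mathcal O_\Sigma$, and $\beta$ has rank $z$ on it.

For such an element, $\omega-f\mu$ has no poles on $\Sigma$. In particular, $\operatorname{div}\omega\ge\mathsf B-\mathsf Z$ on $\Sigma'$. For two such elements, $\omega\overline{\omega'}/\mu-f\overline{f'}\mu$ has no poles on the support of $\mathsf Z$. Since $\beta(fv,f'v)=\operatorname{Res}_\Sigma(f\overline{f'}\mu)$, we obtain
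$$\beta'\big((fv,\omega),(f'v,\omega')\big)=\sum_{p\in\Sigma'}\operatorname{Res}_p\big((\sigma_p-\psi)\,\omega\,\overline{\omega'}\big).$$
By (9), this vanishes for all $\omega'$ as soon as $\operatorname{div}\omega\ge\mathsf B-\mathsf Z+\mathsf Z'$ on $\Sigma'$. That requirement is at most $\deg\mathsf Z'<z$ linear conditions.

So $\beta'$ has rank less than $z$ on $J^\perp$. By (10), $\operatorname{rank}\beta'<\dim\mathcal M$, contradicting minimality. ∎

### Reduction 4: Restoring Positivity

The form $\beta$ is positive definite on $\iota\mathcal H$. By Proposition 4, it therefore has at most $2d$ negative squares. Apply Lemma C.2. The $l$-th coordinate of $\mathbb C^n$ corresponds to a point $p_l\in\Sigma$, and $n\le N+2d$. The space
$$W'=\{w\in W:\iota w,\ \iota Xw,\ \iota Yw\in\mathcal M'\}$$
has codimension at most $s+6d$ in $\mathcal H$.

Let $w\in W'$, and apply $\kappa$ to (6) with $f=e$. If $p_l$ is a pole of $x$, we get $(\kappa\iota w)_l=0$. Otherwise we get
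$$(\kappa\iota Aw)_l=(x+iy)(p_l)\,(\kappa\iota w)_l.$$
Let $\Lambda$ be the diagonal matrix with entries $(x+iy)(p_l)$ at the finite points and $0$ at the others. Then
$$\langle w,w'\rangle=\langle\kappa\iota w,\kappa\iota w'\rangle,\qquad\langle Aw,w'\rangle=\langle\Lambda\kappa\iota w,\kappa\iota w'\rangle\qquad(w,w'\in W').$$
Lemma C.1 gives $\rho(A)\le2(s+8d)$, which is small. This proves Theorem 2 and completes the proof of Theorem 1. ∎
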